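# An exact suboptimality threshold for linear quadratic anytime control with coarse and fine control laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered sequence-based anytime control (E-SAC) applies a fine control law when the processor allows it and a cheaper, coarse law otherwise. Its stability theory assumes that the laws share a Lyapunov function. We determine how accurate the coarse law must be for this to hold automatically, for unconstrained, disturbance-free linear plants with quadratic cost and linear laws. Let the plant have $n\ge2$ states, let the fine law be optimal, and let the coarse law cost at most $c$ times the optimum from every initial state. A common Lyapunov function exists for all such plants and laws if and only if $c\le 1/\cos^2(\pi/2n)$. Up to this threshold the function can be chosen quadratic, and E-SAC is mean-square bounded when outages are sufficiently rare. Above it there are two-input plants on which each law is stabilising but E-SAC has an unbounded second moment, even without outages. We also show that all linear laws with $c<1+1/(16n^2)$ share one quadratic Lyapunov function. The order $n^{-2}$ is optimal.

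## I. Introduction

A controller that shares its processor with other tasks must work with a random computing budget. Anytime control matches the calculation to the budget, by reducing the controller order [1] or by scheduling among controllers of increasing complexity [2]. In [3], spare capacity is used to fill a buffer with predicted inputs. Event-triggering was added in [4], Markovian processors were treated in [5], and a lossy actuator link in [6].

Dang, Ling and Quevedo [7] analyse E-SAC with a coarse and a fine law. Their examples include a suboptimal and an optimal controller, and predictive controllers with short and long horizons. Their stability test rests on a Lyapunov function common to both laws. They point out that this requirement may be conservative and that necessary conditions are lacking [7, Remarks 4 and 9].

A designer, however, usually knows how close the coarse law is to optimal, and has no common Lyapunov function at hand. Is a law that loses 1% in cost safe to interleave with the optimal one?

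For a given linear plant, a common quadratic function can be sought by semidefinite programming. The a priori guarantees that we know of depend on the conditioning of the plant. The optimal cost $x^TPx$ is a common Lyapunov function if $c-1<1/\chi$, where $\chi=\lambda_{\max}(Q^{-1}P)$ and $Q$ is the state weight. This tolerance vanishes as the sampling period shrinks. The perturbation results of [8] similarly hold in a neighbourhood whose size is inverse polynomial in $\|P\|$. Dwell-time conditions [9] and sequential strong stability [10] require slow changes, which a random processor does not provide. The realisations of [11] permit arbitrary switching, but they change the controller dynamics.

In this note we answer the question for linear plants, linear laws and quadratic cost, without constraints or disturbances.

1. If the fine law is optimal, the exact tolerance for plants with $n\ge 2$ states is
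$$c_n=\frac1{\cos^2(\pi/2n)} .$$
It involves no conditioning or sampling period. A 1% loss is safe on every plant with at most 15 states, and unsafe on some plant with 16.
2. Above $c_n$ the loop itself can fail. On suitable two-input plants, occasional use of the optimal law destabilises a loop that the coarse law alone keeps bounded.
3. For any number of laws, none of which need be optimal, the tolerance $c-1$ is still of order $n^{-2}$.
4. For one coarse law and the optimal law, in any dimension, the tolerance $1/\chi$ can be replaced by $1/(8\ln^2(8\chi))$.

The tools come from model reduction. Our main lemma is an angle form of the successive Hankel-norm approximation of Glover [12], [13]; see also the phase matching of Green and Anderson [14]. We prove the version needed here by a finite-dimensional form of Sarason's lifting [15]. The result for many laws uses the impulse response estimate of [16] and a variational choice of ellipsoid in the style of [17]. The counterexamples use a rotating shear, as in the example that limits convergence of the Magnus series [18]. To our knowledge, the link with switching between near-optimal laws and the resulting thresholds are new.

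Section II recalls E-SAC, and Section III sets up the linear quadratic model. Section IV constructs common Lyapunov functions. Section V gives the consequences for E-SAC and the converse. Section VI works out an example, and Section VII concludes. The longer proofs are in the Appendix.

*Notation:* $|x|$ is the Euclidean norm, and $\|v\|^2=\sum_k|v_k|^2$ for a signal $v$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\preceq$ is the semidefinite order. A matrix is Schur if its spectral radius is less than one. The orthogonal projection onto a subspace $\mathcal F$ is $\mathrm{pr}_{\mathcal F}$, and $\mathcal G\ominus\mathcal F=\mathcal G\cap\mathcal F^\perp$. Symbols introduced in an appendix are local to it.

## II. Review: E-SAC with multiple control laws

The plant is
$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m. \tag{1}$$
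The sensor transmits when $|x_k|>d$, where $d\ge0$. One evaluation of the coarse law $\kappa_1$ takes one processing unit. One evaluation of the fine law $\kappa_2$ takes $\eta\ge2$ units.

**Assumption 1 (Processor availability).** If the sensor transmits at time $k$, then $N_k\in\{0,\dots,N_{\max}\}$ units are available. The $N_k$ are i.i.d. with $\mathbf{Pr}\{N_k=j\}=l_j$. The event $N_k=0$, called an *outage*, covers both a dropout and a busy processor.

Algorithm $A2$ of [7] starts with an empty buffer and operates as follows.

- If $|x_k|\le d$, the buffer is cleared.
- If $|x_k|>d$ and $N_k\ge1$, the buffer is overwritten by $\lfloor N_k/\eta\rfloor$ inputs predicted with $\kappa_2$, followed by $N_k \bmod \eta$ inputs predicted with $\kappa_1$, as far as its size permits.
- If $|x_k|>d$ and $N_k=0$, the buffer is shifted.

The first entry is applied, and $u_k=0$ if there is none. Predictions are exact for (1), so $u_k$ is always one of $0$, $\kappa_1(x_k)$ and $\kappa_2(x_k)$. With more laws, each value $N_k\ge1$ prescribes some nonempty list of laws.

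The analysis in [7] assumes a function $V$, bounded above and below by class-$\mathcal K_\infty$ functions of $|x|$, such that
$$V(Ax)\le\alpha V(x),\qquad V(Ax+B\kappa_i(x))\le\rho_iV(x). \tag{2}$$
We call $V$ a *common Lyapunov function* if all $\rho_i<1$.

## III. Linear quadratic model of the control laws

### A. Suboptimality angles

**Assumption 2 (Plant and cost).** The pair $(A,B)$ is stabilisable. The stage cost is $\ell(x,u)=x^TQx+u^TRu$ with $Q,R\succ0$. The laws are linear: $\kappa_i(x)=K_ix$.

Let $P\succ0$ be the stabilising solution of the Riccati equation. Put
$$S=R+B^TPB,\qquad K_2=-S^{-1}B^TPA,\qquad \chi=\lambda_{\max}(Q^{-1}P)\ge1 .$$
Thus $K_2$ always denotes the optimal gain. With $x_+=Ax+Bu$, completing the square gives
$$\ell(x,u)+x_+^TPx_+-x^TPx=(u-K_2x)^TS(u-K_2x). \tag{3}$$

A stabilising gain $K$ has infinite-horizon cost $x_0^TP_Kx_0$, with $P_K\succeq P$. We call $K$ *$c$-optimal* if $P_K\preceq cP$. For a stabilising coarse gain $K_1$, write the eigenvalues of $P^{-1}P_{K_1}$ as
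$$\frac1{\cos^2\theta_j},\qquad \frac\pi2>\theta_1\ge\dots\ge\theta_n\ge0 .$$
We call the $\theta_j$ the *angles* of $K_1$. Let $\Theta$ be the sum of their distinct values, so that $\Theta\le\sum_j\theta_j$.

**Definition 1.** A *certificate with constant $\mu\ge1$* for a set $\mathcal K$ of gains is a function $V(x)=x^TXx$ with $P\preceq X\preceq\mu P$ such that
$$V(Ax+BKx)\le V(x)-\ell(x,Kx)\quad\text{for all }x\text{ and all }K\in\mathcal K, \tag{4}$$
$$V(Ax+Bu)\le V(x)-\ell(x,u)+\mu\,(u-K_2x)^TS(u-K_2x)\quad\text{for all }x,u. \tag{5}$$

By (4), a certificate is a common Lyapunov function, and every switching sequence within $\mathcal K$ costs at most $\mu$ times the optimum. Inequality (5) will cover the steps at which the buffer is empty.

### B. Normalised model

Choose state coordinates in which $P=I$, and let $v=S^{1/2}(u-K_2x)$. Then $x_+=Fx+G_0v$, where $F=A+BK_2$ is Schur and $G_0=BS^{-1/2}$. By (3), the matrix $[F\ \ G_0]$ is a contraction. Set
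$$G=[\,G_0\ \ (I-FF^T-G_0G_0^T)^{1/2}\,]$$
and pad $v$ with zeros. This embeds the plant in the system
$$x_+=Fx+Gv,\qquad FF^T+GG^T=I,\qquad \sum_{k\ge0}F^kGG^T(F^T)^k=I . \tag{6}$$

A gain $K$ becomes the feedback $v=\Delta x$, where $\Delta$ is $S^{1/2}(K-K_2)$ padded with zero rows. If $K$ is stabilising, summing (3) gives
$$P_K-I=\sum_{k\ge0}\big((F+G\Delta)^T\big)^k\Delta^T\Delta\,(F+G\Delta)^k . \tag{7}$$
A *trajectory* will mean a square-summable solution $(x,v)$ of (6) on $\mathbb Z$, with all components of $v$ free.

**Lemma 1.** Let $z$ be a linear function of $(x,v)$, and let $0\le g<1$. Suppose that

1. $\|z\|\le g\|v\|$ on every trajectory;
2. $|z|\ge|v|$ whenever $v=\Delta x$ for a gain in $\mathcal K$.

Then $\mathcal K$ has a certificate with constant $1/(1-g^2)$.

*Proof:* See Appendix A. ∎

## IV. Existence of a common Lyapunov function

### A. Two control laws

Let $\Delta$ represent $K_1$. The signal $v$ measures departure from the fine law, and $w=v-\Delta x$ measures departure from the coarse law. Under switching, one of the two vanishes at each instant. The next lemma shows that, when $\Theta<\pi/2$, a constant matrix nevertheless recovers a fixed part of $v$ from $w$.

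**Lemma 2.** If $\Theta<\pi/2$, there is a constant matrix $D$ such that $\|v-Dw\|\le\sin\Theta\,\|v\|$ on every trajectory.

*Proof:* See Appendix B. ∎

**Theorem 1.** Let Assumption 2 hold, and let $K_1$ be stabilising with $\Theta<\pi/2$. Then $\{K_1,K_2\}$ has a certificate with constant $1/\cos^2\Theta$.

*Proof:* Apply Lemma 1 with $z=v-Dw$ and $g=\sin\Theta$. Its first hypothesis is Lemma 2. For the second, the coarse law gives $w=0$ and hence $z=v$, while the fine law gives $v=0$. ∎

In particular, if $K_1$ is $c$-optimal with $c<c_n$, every switching sequence satisfies
$$\sum_{k\ge0}\ell(x_k,u_k)\le\frac{x_0^TPx_0}{\cos^2\!\big(n\arccos c^{-1/2}\big)} . \tag{8}$$

### B. Many control laws and large state dimension

**Theorem 2.** Let Assumption 2 hold and let $c>1$. Consider either of the following cases.

- (a) $\mathcal K$ is the set of all $c$-optimal gains, and $\delta=2n\sqrt{c-1}$.
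- (b) $\mathcal K=\{K_1,K_2\}$ with $K_1$ $c$-optimal, and $\delta=\sqrt{2(c-1)}\,\ln(8\chi)$.

If $\delta<1/2$, then for every $g\in(\delta/(1-\delta),1)$ the set $\mathcal K$ has a certificate with constant $1/(1-g^2)$.

*Proof:* See Appendix C. ∎

**Remark 1.** Case (a) applies, for instance, to unconstrained predictive controllers with any number of horizons. If each is $c$-optimal for some $c<1+1/(16n^2)$, the horizon may change arbitrarily at every step.

## V. Stochastic stability of E-SAC schemes

### A. Stability

While $|x_k|>d$, the number of buffered inputs is a Markov chain. Let $\Pi$ be its transition matrix, with the empty buffer as the first state.

**Corollary 1.** Let Assumptions 1 and 2 hold, and let the gains in use have a certificate with constant $\mu$. Then (2) holds with
$$\rho_i=\rho=1-\frac1{\mu\chi},\qquad \alpha=1+\mu\,\lambda_{\max}(P^{-1}K_2^TSK_2).$$
Let $\Phi=\mathrm{diag}\{\alpha,\rho,\dots,\rho\}$. If $\Phi\Pi$ is Schur, and in particular if $l_0\alpha+(1-l_0)\rho<1$, there are constants $C_1,C_2$ and $\xi\in(0,1)$ such that
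$$\mathbf E\{|x_k|^2\}\le C_1\xi^k|x_0|^2+C_2d^2\qquad\text{for all }k,\ x_0,\ d .$$

*Proof:* See Appendix D. ∎

The matrix $\Phi\Pi$ is the certification matrix of [7] for equal contraction factors. Theorems 1 and 2 supply its constants from the Riccati solution and the suboptimality of the laws.

### B. Instability

Let $p=\mathbf{Pr}\{N_k<\eta\mid N_k\ge1\}$. This is the probability that a fresh calculation starts with the coarse law. For $n\ge2$ and $0<p<1$, define
$$t_n(p)=\frac{\cosh\!\big(\frac1n\ln\frac{1-p}p\big)-\cos\frac\pi n}{\sin\frac\pi n}.$$
Then $t_n(1/2)=\tan(\pi/2n)$, and $t_n(p)=O(1/n)$ for each fixed $p$.

**Theorem 3.** Let $n\ge2$, $s>0$, $0<p<1$ and $\pi/2>\vartheta_1\ge\dots\ge\vartheta_n>0$. Suppose that either

- (i) $p=1/2$ and $\sum_j\vartheta_j>\pi/2$, or
- (ii) $\tan\vartheta_n>t_n(p)$.

Then there are a plant with $n$ states and two inputs, a cost satisfying Assumption 2, and a stabilising gain $K_1$ with angles $\theta_j<\vartheta_j$, such that the following hold.

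1. Some periodic switching between $K_1$ and $K_2$ has an unbounded solution. Hence the two laws have no common Lyapunov function, quadratic or otherwise.
2. There is $\bar l>0$ with the following property. Under Assumption 1 with this $p$ and any $l_0\in[0,\bar l]$, for every $d\ge0$ there is an $x_0$ from which $A2$ gives $\sup_k\mathbf E\{|x_k|^s\}=\infty$.

*Proof:* See Appendix E. ∎

**Remark 2.** On these plants, E-SAC with $K_1$ alone is mean-square bounded for small $l_0$. This follows from Appendix D with $V=x^TP_{K_1}x$. The instability is therefore caused by adding the optimal law. Case (i) also shows that the constant $\pi/2$ in Theorem 1 is sharp for every profile of upper bounds on the angles.

### C. The exact threshold

**Corollary 2.** Fix $n\ge2$, $\eta\ge2$ and $c\ge1$. Consider all plants and costs with $n$ states that satisfy Assumption 2, with any number of inputs, and all their $c$-optimal gains $K_1$. The following are equivalent.

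- (a) $c\le 1/\cos^2(\pi/2n)$.
- (b) In every instance, $\{K_1,K_2\}$ has a certificate.
- (c) In every instance, $K_1$ and $K_2$ have a common Lyapunov function.
- (d) In every instance there is $\bar l>0$ such that $A2$ gives $\sup_k\mathbf E\{|x_k|^2\}<\infty$ for all $x_0$, all $d$ and all processor distributions with $l_0\le\bar l$.

*Proof:* Under (a), every angle is at most $\pi/2n$. There are at most $n$ distinct values, and at most one of them equals $\pi/2n$. Since $n\ge2$, we have $\Theta<\pi/2$, and Theorem 1 gives (b). Corollary 1 shows that (b) implies (c) and (d). If (a) fails, apply Theorem 3(i) with $\vartheta_j=\arccos c^{-1/2}$ and $s=2$. Both (c) and (d) then fail. ∎

**Remark 3.** Consider the supremum of those $c$ for which all $c$-optimal gains share a Lyapunov function on every plant with $n\ge2$ states. By Theorem 2(a) and Corollary 2, it lies between $1+1/(16n^2)$ and $c_n=1+\pi^2/(4n^2)+O(n^{-4})$.

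**Remark 4.** Nonlinear plants have no such threshold, even with two states. For $\lambda,\epsilon\in(0,1)$, take
$$r_+=\lambda|r|+\epsilon\max\{|u|-2|y|,0\},\qquad y_+=u,\qquad \ell=r^2+\epsilon(y^2+u^2).$$
The law $u=0$ is optimal. Under $u=r$ the maximum vanishes after the first step, so this law costs at most $(1+2\epsilon)(1+\epsilon/\lambda)^2$ times the optimum. Alternating the two laws multiplies $|r|$ by $\lambda(\lambda+\epsilon)$ per period. For any $\epsilon$, this factor exceeds one when $\lambda$ is close to one.

## VI. Numerical example

The table gives the largest loss in cost that is safe for every plant of order $n$.

| $n$ | 2 | 3 | 4 | 6 | 10 | 15 | 16 |
|---|---|---|---|---|---|---|---|
| $c_n-1$ | 100% | 33.3% | 17.2% | 7.18% | 2.51% | 1.10% | 0.97% |

For $n=4$ and a 5% loss, (8) bounds the cost of any switching sequence by $2.47$ times the optimum.

The angle test is exact on the following single-input family. Let $0<a<1$, $0<b<1+a$, $x_k=(y_k,y_{k+1})$ and
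$$y_{k+2}=\tfrac ba\,y_{k+1}-\tfrac1a\,y_k+u_k .$$
To obtain closed formulas we take the minimum-energy case $Q=0$, $R=1$. The stabilising solution $P$ is positive definite, and the proof of Theorem 1 applies unchanged.

The optimal law reflects the open-loop poles, giving $y_{k+2}=by_{k+1}-ay_k$. Let the coarse law give $y_{k+2}=-by_{k+1}-ay_k$. Put $\varrho=b/(1+a)$ and $\gamma=1/((1-a^2)(1-\varrho^2))$. Since $Q=0$, no padding is needed in (6), and (6) and (7) yield
$$P^{-1}(P_{K_1}-P)=4b^2\gamma^2\begin{bmatrix}1&\varrho\\ \varrho&1\end{bmatrix}\begin{bmatrix}a^2&a\varrho\\ a\varrho&1\end{bmatrix}.$$
Hence $\tan\theta_1+\tan\theta_2=2b\gamma(1+a)$ and $\tan\theta_1\tan\theta_2=4ab^2\gamma^2(1-\varrho^2)$. These give
$$\Theta=\theta_1+\theta_2=2\arctan\frac b{1-a}.$$

The product of the two closed-loop matrices has trace $-2a-b^2$ and determinant $a^2$. It is Schur exactly when $b<1-a$, that is, when $\Theta<\pi/2$. Along the boundary $b=1-a$, both angles tend to $\pi/4$ as $a\to1$, which recovers $c_2=2$.

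The function $x^TPx$ certifies no member of this family. By (3), it increases under the coarse law at every nonzero state with $K_1x=0$.

## VII. Conclusion

For linear quadratic problems, the common Lyapunov function assumed in multi-law E-SAC follows from a bound on suboptimality that depends only on the plant order. With an optimal fine law the exact bound is $1/\cos^2(\pi/2n)$, and beyond it a random processor can destabilise the loop. For arbitrarily many laws we have found the order of the bound but not its constant. Sharpness for single-input plants of general order, and input constraints, remain open.

## Appendix

### A. Proof of Lemma 1

The matrix $F$ is Schur, and $(F,G)$ is controllable by (6). Under these conditions, the non-strict bounded real lemma [19] turns the first hypothesis into a symmetric matrix $W$ with
$$x_+^TWx_+-x^TWx\le g^2|v|^2-|z|^2\qquad\text{for all }x,v .$$
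Summing along $v=0$ gives $W\succeq0$. The sequences $x_{-k}=(F^T)^kx$ and $v_{-k-1}=G^T(F^T)^kx$, $k\ge0$, solve (6) and reach $x$ with input energy $|x|^2$. Summing along them gives $W\preceq g^2I$.

Let $\mu=1/(1-g^2)$ and $X=I+\mu W$, so that $I\preceq X\preceq\mu I$. By (3),
$$V(x_+)-V(x)\le-\ell(x,u)+\mu\,(|v|^2-|z|^2).$$
This gives (5). With the second hypothesis, it also gives (4). ∎

### B. Proof of Lemma 2

Let $\mathbb H$ be the space of square-summable input signals on $\mathbb Z$, and let $U$ be the unit delay. Let $\mathcal F$ be the subspace of signals that vanish for $k<0$. A *filter* is a bounded operator on $\mathbb H$ commuting with $U$. It is *causal* if it leaves $\mathcal F$ invariant.

Let $M$ be a causal filter with a causal bounded inverse. Put $\mathcal P=M\mathcal F^\perp$ and $\Gamma=\mathrm{pr}_{\mathcal F}|_{\mathcal P}$. Since $M\mathcal F=\mathcal F$,
$$\mathcal P\cap\mathcal F=\{0\},\qquad \mathcal P+\mathcal F=\mathbb H. \tag{9}$$
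If $\Gamma$ has finite rank, its nonzero singular values are therefore sines of angles in $(0,\pi/2)$. We call these the angles of $M$.

The map $M:w\mapsto v$ is such a filter, because $F+G\Delta$ and $F$ are both Schur. Its space $\mathcal P$ consists of the signals with $v_k=\Delta x_k$ for $k\ge0$. This is the graph of the composite map
$$(v_k)_{k<0}\ \mapsto\ x_0\ \mapsto\ \big(\Delta(F+G\Delta)^kx_0\big)_{k\ge0}.$$
The first map is a co-isometry by (6). The second has singular values $\tan\theta_j$ by (7). So $\Gamma$ has singular values $\sin\theta_j$, and the angles of $M$ are the nonzero angles of $K_1$.

We now remove the smallest angle of a general $M$. Let $r\ge1$ be the rank of $\Gamma$. Let $\theta$ be the smallest angle, $s$ its multiplicity, and $\nu=\sin\theta$.

*Step 1: A finite-dimensional contraction.* Put
$$\mathcal Q=\mathcal P^\perp,\qquad \mathcal N=\mathcal F\cap\mathcal Q,\qquad \mathcal L=\mathcal F\ominus\mathcal N,\qquad \mathcal L'=\mathcal Q\ominus\mathcal N .$$
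The spaces $\mathcal F,\mathcal Q,\mathcal N$ are $U$-invariant. Since $\ker\Gamma^*=\mathcal N$, the space $\mathcal L$ is the range of $\Gamma$ and has dimension $r$. By (9), the maps $\mathrm{pr}_{\mathcal F}:\mathcal L'\to\mathcal L$ and $\mathrm{pr}_{\mathcal Q}:\mathcal L\to\mathcal L'$ are injective. Hence $\dim\mathcal L'=r$, and
$$\mathcal G:=\mathcal F+\mathcal Q=\mathcal N\oplus\mathcal H,\qquad \mathcal H=\mathcal L+\mathcal L',\qquad\dim\mathcal H=2r .$$

Let $Y$ be $\nu$ times the projection of $\mathcal H$ onto $\mathcal L$ along $\mathcal L'$. On $\mathcal H\ominus\mathcal L'$, this projection inverts the map $f\mapsto f-\mathrm{pr}_{\mathcal Q}f=\Gamma^*f$, $f\in\mathcal L$. The nonzero singular values of $Y$ are thus $\nu/\sin\theta_j$. So $Y$ is a contraction, and $\mathsf R=(I-YY^*)^{1/2}$ has rank $2r-s$.

The compression $\mathrm{pr}_{\mathcal H}U|_{\mathcal H}$ leaves $\mathcal L$ and $\mathcal L'$ invariant. It therefore commutes with $Y$.

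*Step 2: Lifting.* We construct a unitary filter $O$ such that
$$O\mathcal Q\subset\mathcal N,\qquad (O-\nu I)\mathcal F\subset\mathcal N,\qquad \dim(\mathcal F\ominus O\mathcal Q)\le2r-s. \tag{10}$$

First, $\bigcap_{k\ge0}U^k\mathcal G=\{0\}$. Indeed, for $h$ in this intersection, the vectors $\mathrm{pr}_{\mathcal F^\perp}U^{-k}h$ lie in the finite-dimensional space $\mathcal G\ominus\mathcal F$. They tend weakly to zero and their norms tend to $\|h\|$, so $h=0$.

Let $\mathcal W=\mathcal G\ominus U\mathcal G$, which is finite-dimensional. Then $\mathcal G=\bigoplus_{k\ge0}U^k\mathcal W$. Since $\mathcal G\supset\mathcal F$, also $\mathbb H=\bigoplus_{k\in\mathbb Z}U^k\mathcal W$. In this step we write signals in these coordinates.

Let $\mathsf A$ be the adjoint of $\mathrm{pr}_{\mathcal H}U|_{\mathcal H}$, and let $\mathsf C=\mathrm{pr}_{\mathcal W}|_{\mathcal H}$. As $\mathcal N$ is $U$-invariant, $\mathsf A$ is the restriction to $\mathcal H$ of the backward shift of $\mathcal G$. Thus $h\in\mathcal H$ has coordinates $\mathsf C\mathsf A^kh$. Moreover $\mathsf A^*\mathsf A+\mathsf C^*\mathsf C=I$, $\mathsf A^k\to0$, and $\mathsf A$ commutes with $Y^*$. It follows that
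$$\|\mathsf R\mathsf Ah\|^2+\|\mathsf Ch\|^2=\|\mathsf Rh\|^2+\|\mathsf CY^*h\|^2 .$$
So the map $(\mathsf R\mathsf Ah,\mathsf Ch)\mapsto(\mathsf Rh,\mathsf CY^*h)$ extends to an orthogonal map $\Omega$ of $\mathrm{ran}\,\mathsf R\oplus\mathcal W$.

Consider the backward recursion
$$(\xi_k,y_k)=\Omega(\xi_{k+1},e_k).$$
Its state matrix is a contraction. Since $\Omega$ is orthogonal, the modes of modulus one are decoupled from $e$ and $y$, and the remaining part is Schur. Hence each $e\in\mathbb H$ has a square-summable solution, with $\|y\|=\|e\|$. The transfer matrix is square, so $e\mapsto y$ is a unitary filter. Call it $O^*$. Since $y_k$ depends only on $e_j$ with $j\ge k$, we have $O\mathcal G\subset\mathcal G$.

For $e=h\in\mathcal H$, the state $\xi_k=\mathsf R\mathsf A^kh$ solves the recursion for $k\ge0$. It is the only solution that tends to zero, because the state matrix is a contraction. Hence $\mathrm{pr}_{\mathcal G}O^*h=Y^*h$. Taking adjoints gives $\mathrm{pr}_{\mathcal H}O=Y\mathrm{pr}_{\mathcal H}$ on $\mathcal G$. This proves the two inclusions in (10).

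If $e\in\mathcal G\ominus O\mathcal G$, then $e_k=0$ for $k<0$ and $y_k=0$ for $k\ge0$. So $\xi_0$ determines $y$, and therefore $e$. Thus $\dim(\mathcal G\ominus O\mathcal G)\le2r-s$. Both $\mathcal F$ and $\mathcal Q$ have codimension $r$ in $\mathcal G$, so $\dim(\mathcal F\ominus O\mathcal Q)=\dim(\mathcal G\ominus O\mathcal G)$. This completes (10).

*Step 3: Removing the smallest angle.* Let
$$\hat M=(I-\nu O)M/\cos\theta .$$
By (10), $O$ is causal. Hence $\hat M$ is causal with a causal bounded inverse. We claim that its angles are exactly the angles of $M$ that exceed $\theta$.

Since $O\mathcal Q\subset\mathcal Q$, we have $O^*\mathcal P\subset\mathcal P$ and $(I-\nu O^*)\mathcal P=\mathcal P$. The unitary operator
$$(I-\nu O)(I-\nu O^*)^{-1}=(I-\nu O)+\nu(O^*-\nu I)(I-\nu O^*)^{-1}$$
therefore maps $\mathcal P$ onto $\hat M\mathcal F^\perp$. By (10), $(O^*-\nu I)\mathcal P\perp\mathcal F$. So the operator $\hat\Gamma$ of $\hat M$ has the same singular values as $\mathrm{pr}_{\mathcal F}(I-\nu O)|_{\mathcal P}$.

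Now write elements of $\mathcal P$ as $O^*e$, with
$$e\in O\mathcal P=\mathcal F^\perp\oplus\mathcal E,\qquad \mathcal E=\mathcal F\ominus O\mathcal Q .$$
Both $\mathrm{pr}_{\mathcal F}$ and $\mathrm{pr}_{\mathcal F}O^*$ vanish on $\mathcal F^\perp$. Put $J=\nu^{-1}\mathrm{pr}_{\mathcal F}O^*|_{\mathcal E}$. Then $\Gamma$ and $\hat\Gamma$ have the nonzero singular values of $\nu J$ and $\nu(I-J)$, respectively.

The range of $J$ is $\mathcal L$. By (10), $\mathcal L\subset\mathcal E$ and $Jf=f$ for $f\in\mathcal L$. With respect to $\mathcal L\oplus(\mathcal E\ominus\mathcal L)$, we thus have
$$J=\begin{bmatrix}I&J_0\\0&0\end{bmatrix},\qquad I-J=\begin{bmatrix}0&-J_0\\0&I\end{bmatrix}.$$
For both matrices, the singular values greater than one are $\sqrt{1+\sigma^2}$, where $\sigma$ runs over the nonzero singular values of $J_0$. The matrix $J$ has exactly $r-s$ of them. Also $\mathrm{rank}(I-J)=\dim\mathcal E-r\le r-s$, so $I-J$ has no other nonzero singular values. This proves the claim.

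*Step 4: Adding the angles.* For nonzero $v,\hat v\in\mathbb H$, let
$$\delta(v,\hat v)=\arccos\frac{2\langle v,\hat v\rangle}{\|v\|^2+\|\hat v\|^2}.$$
This is the angle between the unit vectors $t\mapsto\sqrt2\,e^{-t\|v\|^2}v$ and $t\mapsto\sqrt2\,e^{-t\|\hat v\|^2}\hat v$ of $L^2((0,\infty);\mathbb H)$. It therefore satisfies the triangle inequality. For $0\le\psi<\pi/2$, expanding the square shows that
$$\delta(v,\hat v)\le\psi\iff\|v-\cos\psi\,\hat v\|\le\sin\psi\,\|v\|. \tag{11}$$
In particular, $\delta(Mw,\hat Mw)\le\theta$ for $w\ne0$.

Repeat Step 3 until no angle is left. The final filter $M_*$ leaves both $\mathcal F$ and $\mathcal F^\perp$ invariant, so it is a constant matrix. The triangle inequality gives $\delta(Mw,M_*w)\le\Theta$. By (11), $D=\cos\Theta\,M_*$ has the required property. ∎

### C. Proof of Theorem 2

Write $\mathcal O(N)=\sum_{k\ge0}(F^T)^kNF^k$. Call a matrix $C$ *admissible* if $\mathcal O(C^TC)\preceq I$. Let $\beta=2n$ in case (a) and $\beta=\sqrt2\ln(8\chi)$ in case (b). In both cases $\delta=\beta\sqrt{c-1}$.

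*Step 1: For admissible $C$, the map $v\mapsto Cx$ has gain at most $\beta$.* We have $\sum_k\|CF^k\|_F^2\le n$ and $\sum_k\|F^kG\|_F^2=n$. Factor $CF^{2k}G=(CF^k)(F^kG)$ and $CF^{2k+1}G=(CF^{k+1})(F^kG)$. The Cauchy–Schwarz inequality gives
$$\sum_{k\ge0}\|CF^kG\|_*\le2n. \tag{12}$$
This settles case (a).

For case (b), put $\omega=1-1/(2\chi)\ge1/2$. By (3), $\|F\|^2\le1-1/\chi$. Hence
$$\sum_{k\ge j}|CF^kx|^2\le|F^jx|^2\le(1-1/\chi)^j|x|^2 .$$
Summation by parts gives $\sum_k\omega^{-k}|CF^kx|^2\le2|x|^2$. By (6), the same holds with $(G^T,F^T)$ in place of $(C,F)$. For complex $|\zeta|\le1$, the Cauchy–Schwarz inequality then bounds both $\|C(I-\zeta F)^{-1}\|^2$ and $\|(I-\zeta F)^{-1}G\|^2$ by $2/(1-\omega|\zeta|^2)$.

The transfer function $\zeta C(I-\zeta F)^{-1}G$ vanishes at zero and has derivative $C(I-\zeta F)^{-2}G$. On the unit circle its norm is therefore at most
$$\int_0^1\frac{2\,dt}{1-\omega t^2}=\frac1{\sqrt\omega}\ln\frac{(1+\sqrt\omega)^2}{1-\omega}\le\sqrt2\ln(8\chi).$$

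*Step 2: Near-optimal gains are admissible after scaling.* Let $\Delta$ represent a $c$-optimal gain, and put $\gamma_\Delta=\|\mathcal O(\Delta^T\Delta)\|^{1/2}$. Along its closed-loop solution from $x_0$, (7) gives $\|v\|\le\sqrt{c-1}\,|x_0|$. Also
$$\Delta F^kx_0=v_k-\sum_{0\le j<k}\Delta F^{k-1-j}Gv_j .$$
By Step 1, $\gamma_\Delta\le(1+\beta\gamma_\Delta)\sqrt{c-1}$. So $\Delta/\gamma$ is admissible, where $\gamma=\sqrt{c-1}/(1-\delta)$. Note that $\beta\gamma=\delta/(1-\delta)<g$. Case (b) now follows from Lemma 1 with $z=\Delta x$.

*Step 3: One output dominates all admissible outputs.* Let $\mathcal N$ be the convex set of symmetric matrices $N$ with $N\succeq C^TC$ for every admissible $C$. Let $\mathcal Z$ be the closed convex hull of the matrices $\sum_kx_kx_k^T$, taken over trajectories with $\|v\|\le1$. This set is compact.

For $Z\in\mathcal Z$ and admissible $C$,
$$\mathrm{tr}\big[(CZC^T)^{1/2}\big]\le2n. \tag{13}$$
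To see this, write a finite convex combination as $Z=\mathbf x\mathbf x^T$, where the columns of $\mathbf x$ are the weighted states of the trajectories involved. Then $\mathbf x=\sum_jF^jG\mathbf v_j$, where each array $\mathbf v_j$ of weighted, delayed inputs has Frobenius norm at most one. The left side of (13) equals $\|C\mathbf x\|_*$, so (12) applies. The general case follows by continuity.

Fix $Z\in\mathcal Z$ and $\epsilon>0$. Minimise
$$\mathrm{tr}(W^{-1}Z)+\mathrm{tr}\,Y\quad\text{over }Y\succeq\epsilon I,\qquad\text{where }W=\sum_{k\ge0}F^kY(F^T)^k .$$
The objective is continuous and coercive, so a minimiser exists. Its gradient is $I-\mathcal O(C^TC)$, with $C=Z^{1/2}W^{-1}$. At the minimiser the gradient is positive semidefinite and orthogonal to $Y-\epsilon I$.

Thus $C$ is admissible. Since $CZC^T=(Z^{1/2}W^{-1}Z^{1/2})^2$, (13) gives $\mathrm{tr}(W^{-1}Z)\le2n$. The orthogonality gives
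$$\mathrm{tr}\,Y-n\epsilon\le\mathrm{tr}\big(\mathcal O(C^TC)Y\big)=\mathrm{tr}(C^TCW)=\mathrm{tr}(W^{-1}Z)\le2n .$$
Every admissible $\tilde C$ satisfies $\mathrm{tr}(\tilde CW\tilde C^T)\le\mathrm{tr}\,Y$. Hence $N=(\mathrm{tr}\,Y)W^{-1}$ lies in $\mathcal N$, and $\mathrm{tr}(NZ)\le2n(2n+n\epsilon)$.

Letting $\epsilon\to0$ gives $\inf_{N\in\mathcal N}\mathrm{tr}(NZ)\le4n^2$ for each $Z$. The pairing is bilinear, both sets are convex, and $\mathcal Z$ is compact. The minimax theorem therefore gives
$$\inf_{N\in\mathcal N}\ \max_{Z\in\mathcal Z}\ \mathrm{tr}(NZ)\le4n^2 .$$
Since $g>2n\gamma$, there is $N\in\mathcal N$ for which $z=\gamma N^{1/2}x$ satisfies $\|z\|\le g\|v\|$ on every trajectory. By Step 2, $|z|\ge|\Delta x|$ for every $c$-optimal gain. Lemma 1 proves case (a). ∎

### D. Proof of Corollary 1

We have $x^TQx\ge x^TPx/\chi\ge V(x)/(\mu\chi)$, so (4) gives the value of $\rho$. Inequality (5) with $u=0$ gives the value of $\alpha$.

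Run the buffer chain with inputs $N_i,N_{i+1},\dots$, starting from an empty buffer at time $i-1$ and ignoring the trigger. Let $Z_{i,k}$ be the product, over times $i,\dots,k-1$, of $\alpha$ when this buffer is empty and $\rho$ otherwise. Then
$$\mathbf E\{Z_{i,k}\}=[1\ 0\ \cdots\ 0]\,(\Pi\Phi)^{k-i}\,[1\ \cdots\ 1]^T.$$
By considering the last time $j<k$ with $|x_j|\le d$, if there is one, we obtain on every sample path
$$V(x_k)\le Z_{0,k}V(x_0)+\alpha\|X\|d^2\sum_{j=0}^{k-1}Z_{j+1,k}.$$
The matrices $\Pi\Phi$ and $\Phi\Pi$ have the same spectrum, so taking expectations proves the bound.

Finally, the chain enters the empty state with probability at most $l_0$. Each row sum of $\Pi\Phi$ is therefore at most $l_0\alpha+(1-l_0)\rho$. ∎

### E. Proof of Theorem 3

*Step 1: A product of shears.* Choose $\phi_j\in(0,\pi)$ with $\sum_j\phi_j=\pi$, and numbers $t_j$ with $\tan(\phi_j/2)<t_j<\tan\vartheta_j$. In case (i), take $\phi_j$ proportional to $\vartheta_j$. In case (ii), take $\phi_j=\pi/n$ and all $t_j$ equal to one number in $(t_n(p),\tan\vartheta_n)$.

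Put $\psi_j=\phi_j/2+\sum_{i>j}\phi_i$ and
$$b_j=\sqrt2\begin{bmatrix}\cos\psi_j\\ \sin\psi_j\end{bmatrix},\qquad \xi_j=\sqrt2\,t_j\begin{bmatrix}\sin\psi_j\\-\cos\psi_j\end{bmatrix},\qquad L_j=I-\xi_jb_j^T .$$
Each $L_j$ is the shear $\left[\begin{smallmatrix}1&0\\2t_j&1\end{smallmatrix}\right]$ conjugated by the rotation through $\psi_j$. Collecting the rotations gives $T:=L_1\cdots L_n=-H_1\cdots H_n$, where
$$H_j=\begin{bmatrix}\cos\phi_j+t_j\sin\phi_j&\sin\phi_j+t_j(1-\cos\phi_j)\\ t_j(1+\cos\phi_j)-\sin\phi_j&\cos\phi_j+t_j\sin\phi_j\end{bmatrix}.$$
Here $H_j$ is the same shear multiplied on both sides by the rotation through $-\phi_j/2$. It has determinant one, positive entries, and diagonal entries greater than one. Hence $\mathrm{tr}(H_1\cdots H_n)>2$.

In case (ii), the $H_j$ are equal and have trace greater than $2\cosh(\frac1n\ln\frac{1-p}p)$. Their product then has trace greater than $\frac{1-p}p+\frac p{1-p}$. In both cases,
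$$\det\big((1-p)I+pT\big)=(1-p)^2+p^2-p(1-p)\,\mathrm{tr}(H_1\cdots H_n)<0. \tag{14}$$

*Step 2: A triangular Lyapunov inequality.* Let $\delta_j=L_1\cdots L_{j-1}\xi_j$. By induction, $L_1\cdots L_j=I-\sum_{i\le j}\delta_ib_i^T$. Let $\bar B$ have rows $b_j^T$, and let $\bar\Delta$ and $\Xi$ have columns $\delta_j$ and $\xi_j$. Then
$$T=I-\bar\Delta\bar B,\qquad \bar\Delta\Psi=\Xi,$$
where $\Psi$ is $I$ plus the strictly upper triangular part of $\bar B\Xi$.

Put $\bar A=-I+\bar B\bar\Delta$. Since $b_j^T\xi_j=0$, the matrix $\Lambda=-\bar A\Psi=\Psi-\bar B\Xi$ is lower triangular with unit diagonal.

Choose $e_j\in(t_j^2,\tan^2\vartheta_j)$. As $Y$ ranges over the lower triangular matrices with diagonal $(e_j)$, so does $\Psi^TY\Lambda$. We can therefore choose such a $Y$ with
$$\Psi^TY\Lambda+(\Psi^TY\Lambda)^T-\Xi^T\Xi=\mathrm{diag}\{2e_j-2t_j^2\}\succ0 .$$
Congruence by $\Psi^{-1}$ gives
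$$Y\bar A+\bar A^TY^T+\bar\Delta^T\bar\Delta\prec0. \tag{15}$$

*Step 3: Separation of time scales.* For small $\tau>0$, let $\Sigma=\mathrm{diag}\{\tau,\tau^2,\dots,\tau^n\}$ and
$$A_2=-\Sigma^2,\qquad B_c=\Sigma\bar B,\qquad \Delta_c=\bar\Delta\Sigma,\qquad A_1=A_2+B_c\Delta_c=\Sigma\bar A\Sigma .$$
Let $E$ be symmetric with $E_{ij}=\tau^{i-j}Y_{ij}$ for $i\ge j$. As $\tau\to0$, we have $E\to\mathrm{diag}\{e_j\}$ and $\Sigma^{-1}E\Sigma\to Y$. For small $\tau$, (15) and congruence by $\Sigma$ give
$$E\succ0,\qquad EA_1+A_1^TE+\Delta_c^T\Delta_c\prec0. \tag{16}$$

The matrix $X_0$ with entries $\tau^{i+j}b_i^Tb_j/(\tau^{2i}+\tau^{2j})$ solves $A_2X_0+X_0A_2+B_cB_c^T=0$, and it tends to $I$. So $P=(X_0+\tau I)^{-1}$ tends to $I$ and satisfies
$$PA_2+A_2P+PB_cB_c^TP=-Q_c,\qquad Q_c=2\tau P\Sigma^2P\succ0. \tag{17}$$
Fix $\tau$ so small that $P\succ0$, (16) holds, and the $j$th largest eigenvalue of $P^{-1}E$ is less than $\tan^2\vartheta_j$ for each $j$.

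Let $A_p=pA_1+(1-p)A_2$. By (14),
$$\det(-A_p)=\det(\Sigma^2)\det(I-p\bar\Delta\bar B)=\det(\Sigma^2)\det\big((1-p)I+pT\big)<0 .$$
Hence $A_p$ has a positive real eigenvalue.

*Step 4: The discrete-time plant.* Let $h=1/L$ for a large integer $L$. Define
$$A=I+h(A_2+B_cB_c^TP),\qquad B=hB_c,\qquad R=hI,$$
$$Q=P-A^TPA+A^TPB(R+B^TPB)^{-1}B^TPA .$$
By (17), $Q=hQ_c+O(h^2)$, which is positive definite for large $L$. Thus $P\succ0$ solves the Riccati equation with $Q\succ0$. It is therefore the stabilising solution, and Assumption 2 holds.

We have $S=hI+O(h^2)$ and $K_2=-B_c^TP+O(h)$. With $K_1=K_2+\Delta_c$,
$$F_i:=A+BK_i=I+hA_i+O(h^2),\qquad i=1,2 .$$
By (16), $E-F_1^TEF_1\succ\Delta_c^TS\Delta_c$ for large $L$. So $F_1$ is Schur, and summing (3) gives $P_{K_1}-P\preceq E$. Hence $\theta_j<\vartheta_j$.

*Step 5: Divergence.* Let $\mathsf Z$ be a product of $L$ independent matrices, each equal to $F_1$ with probability $p$ and to $F_2$ otherwise. As $L\to\infty$,
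$$\mathbf E\{\mathsf Z\}\to e^{A_p},\qquad \mathbf E\{\mathsf Z\otimes\mathsf Z\}\to e^{A_p}\otimes e^{A_p}.$$
So $\mathsf Z\to e^{A_p}$ in probability.

Choose $\lambda>1$ below the spectral radius of $e^{A_p}$ and different from the moduli of its eigenvalues. There is a symmetric matrix $H$, with a positive eigenvalue, such that
$$(e^{A_p})^THe^{A_p}\succ\lambda^2H .$$
It is obtained by solving a Stein equation on each of the two spectral subspaces separated by the circle of radius $\lambda$.

Call a block of $L$ steps *good* if its product satisfies $\mathsf Z^TH\mathsf Z\succeq\lambda^2H$. Fix $L$ so large that Step 4 applies, both $F_i$ are invertible, and a block is good with probability $q>\lambda^{-s}$. Repeating one good block from a state with $x_0^THx_0>0$ proves the first assertion.

For the second, choose $\bar l>0$ with $\bar q:=(1-\bar l)^Lq>\lambda^{-s}$. Consider the event that $N_0,\dots,N_{jL-1}$ contain no outage and prescribe $j$ good blocks. If $l_0\le\bar l$, its probability is at least $\bar q^{\,j}$.

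Within a block, $|x|$ can shrink by at most a fixed factor. So if $x_0^THx_0$ is large enough, then on this event the state stays outside the ball of radius $d$, and $A2$ applies the prescribed laws throughout. Consequently
$$\mathbf E\{|x_{jL}|^s\}\ge\left(\frac{x_0^THx_0}{\|H\|}\right)^{s/2}(\bar q\lambda^s)^j\longrightarrow\infty .\qquad∎$$

## References

[1] R. Bhattacharya and G. J. Balas, "Anytime control algorithm: Model reduction approach," *J. Guid. Control Dyn.*, vol. 27, 2004.

[2] L. Greco, D. Fontanelli and A. Bicchi, "Design and stability analysis for anytime control via stochastic scheduling," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[3] D. E. Quevedo and V. Gupta, "Sequence-based anytime control," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[4] D. E. Quevedo, V. Gupta, W.-J. Ma and S. Yüksel, "Stochastic stability of event-triggered anytime control," *IEEE Trans. Autom. Control*, vol. 59, 2014.

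[5] D. E. Quevedo, W.-J. Ma and V. Gupta, "Anytime control using input sequences with Markovian processor availability," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[6] W. Liu, D. E. Quevedo, Y. Li and B. Vucetic, "Anytime control under practical communication models," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[7] T. V. Dang, K. V. Ling and D. E. Quevedo, "Stability analysis of event-triggered anytime control with multiple control laws," *IEEE Trans. Autom. Control*, vol. 64, 2019; arXiv:1804.07876.

[8] M. Simchowitz and D. J. Foster, "Naive exploration is optimal for online LQR," in *Proc. ICML*, 2020.

[9] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," in *Proc. IEEE CDC*, 1999.

[10] A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour and K. Talwar, "Online linear quadratic control," in *Proc. ICML*, 2018.

[11] J. P. Hespanha and A. S. Morse, "Switching between stabilizing controllers," *Automatica*, vol. 38, 2002.

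[12] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, 1984.

[13] K. Glover, "Multiplicative approximation of linear multivariable systems with $L_\infty$ error bounds," in *Proc. American Control Conf.*, 1986.

[14] M. Green and B. D. O. Anderson, "Model reduction by phase matching," *Math. Control Signals Syst.*, vol. 2, 1989.

[15] D. Sarason, "Generalized interpolation in $H^\infty$," *Trans. Amer. Math. Soc.*, vol. 127, 1967.

[16] K. Glover, R. F. Curtain and J. R. Partington, "Realisation and approximation of linear infinite-dimensional systems with error bounds," *SIAM J. Control Optim.*, vol. 26, 1988.

[17] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, vol. 63, 1978.

[18] P. C. Moan and J. Niesen, "Convergence of the Magnus series," *Found. Comput. Math.*, vol. 8, 2008.

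[19] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Syst. Control Lett.*, vol. 28, 1996.
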